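# A Short Proof of Uniform Consistency for the Kernel Estimator of the Conditional Distribution Function with Surrogate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Metmous, Attouch, Mechab and Merouan (2021) stated a uniform almost complete rate for a kernel estimator of the conditional distribution function, when the covariate is functional and some responses are replaced by a surrogate. We give a short, self-contained proof for independent data under their small-ball, Hölder, covering and kernel assumptions, read as their own proof uses them. The proof needs only one exponential inequality, applied twice, and Markov's inequality.

The published statement requires a correction. Our bound has two further terms: a bias in the surrogate direction, and the oscillation of the kernel weights over the cover. Examples show that neither can be omitted. When both are negligible, as the published proof takes for granted, we obtain exactly the published rate.

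**Keywords:** Functional data; Conditional distribution function; Kernel estimation; Surrogate data; Bracketing; Conditional quantile

**MSC 2010 No.:** 62G05, 62G20

## 1. Introduction

Kernel estimation of a conditional distribution given a functional covariate is well understood when every response is observed. Ferraty et al. (2006) obtained almost complete rates at a fixed value of the covariate, and Ferraty et al. (2010) made them uniform under entropy conditions.

When the response is costly, it may be measured only on a validation sample, with a surrogate recorded for all units (Pepe (1992)). Wang (2006) studied nonparametric regression in this setting, and Ibrahim et al. (2020) treated functional covariates. Metmous et al. (2021) considered the conditional distribution function. Boumahdi et al. (2023a, 2023b) later considered the conditional density and generalized regression.

The subject of this paper is Theorem 4.1 of Metmous et al. (2021), of which we know no other proof. Their argument follows the scheme used for complete data. It separates numerator from denominator, controls each uniformly, and bounds the numerator by a five-term covering decomposition. This is done once for the imputation step and again for the final estimator.

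Two observations remove most of that work.

- A weighted average of numbers $G_i$ is below $\theta$ as soon as the single sum $\sum w_i(G_i-\theta)$ is negative. No random denominator has to be estimated.
- The imputed values enter only through an average. It is enough that few of them are inaccurate, and Markov's inequality shows this. Uniform consistency of the imputation step is never needed.

The individual devices are classical. Turning a ratio into a linear statistic is Fieller's (1954) device, and exponential moments of functional kernel ratios are studied by Louani and Ould Maouloud (2011). We use bracketing as in van der Vaart and Wellner (1996, Section 2.4). Monotonicity in the response variable is exploited by Härdle et al. (1988), among others. The contribution here is to combine these devices for the two-stage estimator.

We cannot prove the theorem word for word, except vacuously, because no kernel satisfies its printed assumptions. Once that inconsistency is removed, the statement is false in general. We prove it with two explicit additional terms, give conditions under which they disappear, and show that both are needed.

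Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 contains the theorem, its proof and the consequence for quantiles. Section 5 gives the two counterexamples, which the proof does not use.

## 2. Model and Estimator

### 2.1. The estimator with complete data

Let $(X_i,Y_i,\widetilde Y_i)$, $1\le i\le N$, be independent copies of $(X,Y,\widetilde Y)$. The covariate $X$ lies in a semi-metric space $(\mathcal F,d)$, and the response $Y$ and its surrogate $\widetilde Y$ are real. The target is $F^x(y)=\mathbb P(Y\le y\mid X=x)$. For a kernel $K$, a distribution function $H$ and bandwidths $h_K,h_H>0$, put

$$K_i(x)=K\Big(\frac{d(x,X_i)}{h_K}\Big),\qquad H_i(y)=H\Big(\frac{y-Y_i}{h_H}\Big).$$

With complete data, one averages the $H_i(y)$ with weights $K_i(x)$.

### 2.2. The estimator with surrogate data

Now $Y_i$ is observed only for $i$ in a set $V$ of size $n$, chosen independently of the data and treated as fixed. Write $Z_i=(X_i,\widetilde Y_i)$. For $z=(x,s)$, a kernel $W$ and a bandwidth $a_n>0$, let

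$$u_y(z)=\mathbb E[H_1(y)\mid Z_1=z],\qquad W_i(z)=W\Big(\frac{d(x,X_i)}{a_n},\frac{s-\widetilde Y_i}{a_n}\Big),\qquad \widehat u_y(z)=\frac{\sum_{i\in V}W_i(z)H_i(y)}{\sum_{i\in V}W_i(z)}.$$

The estimator of Metmous et al. (2021) is

$$\widehat F^x(y)=\frac{\sum_{i=1}^NK_i(x)\widehat G_i(y)}{\sum_{i=1}^NK_i(x)},\qquad 
\widehat G_i(y)=\begin{cases}H_i(y),&i\in V,\\ \widehat u_y(Z_i),&i\notin V.\end{cases}$$

A ratio $0/0$ is given any fixed value in $[0,1]$. Thus each $\widehat G_i$ is nondecreasing, with values in $[0,1]$.

Limits are taken as $n\to\infty$, with $N=N(n)\ge n$. We write $T_n=O_{\rm a.co.}(v_n)$ if $\sum_n\mathbb P(|T_n|>Mv_n)<\infty$ for some constant $M$. If a supremum is not measurable, $\mathbb P$ means outer probability.

## 3. Assumptions

Fix $S_{\mathcal F}\subset\mathcal F$ and a compact set $S_{\mathbb R}\subset\mathbb R$. Let $B(x,h)$ denote the closed ball, and let $U=\{x:d(x,S_{\mathcal F})\le h_K\}$. The constants $c,C,A_1,A_2>0$ and $C_0\ge0$ do not depend on $n$.

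**(A1)** $\mathbb P(X\in B(x,h))=\phi(h)>0$ for all $x\in S_{\mathcal F}$ and $h>0$.

**(A2)** For every $y\in S_{\mathbb R}$:

- (a) $|F^{x'}(y')-F^x(y)|\le C\big(d(x,x')^{A_1}+|y-y'|^{A_2}\big)$ for $x\in S_{\mathcal F}$, $x'\in B(x,h_K)$ and $y'\in\mathbb R$;
- (b) $|u_y(x',s')-u_y(x,s)|\le C\,d(x,x')^{A_1}+C_0|s-s'|^{A_2}$ for $x\in U$, $x'\in B(x,a_n)$ and all values $s,s'$ of the surrogate.

**(A3)** $\int|v|^{A_2}\,dH(v)<\infty$.

**(A4)** The sequences $h_K$, $h_H$, $a_n$, $\log N/(N\phi(h_K))$ and $\log n/(n\phi(a_n))$ tend to $0$.

**(A5)** $S_{\mathcal F}$ is the union of at most $d_n$ nonempty sets $S_k$ of diameter at most $r_n=O(\log N/N)$, where $\log n=O(\log d_n)$ and $\log d_n=O(\log N)$.

**(A6)** $K$ and $W$ are measurable, with $0\le K\le\mathbf 1_{[0,1]}$ and $0\le W\le\mathbf 1_{[0,1]\times[-1,1]}$. Moreover,

$$\mathbb EK_1(x)\ge c\,\phi(h_K)\quad\text{for }x\in S_{\mathcal F},\qquad \mathbb EW_1(z)\ge c\,\phi(a_n)\quad\text{for }\mathbb P_{Z_1}\text{-almost every }z\in U\times\mathbb R.$$

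For each $k$, choose measurable functions $\kappa_k^-,\kappa_k^+:\mathcal F\to[0,1]$, vanishing outside $U$, such that $\kappa_k^-\le K(d(x,\cdot)/h_K)\le\kappa_k^+$ for all $x\in S_k$. Such functions always exist. The oscillation of the weights over the cover is

$$\delta_n=\max_k\frac{\mathbb E[\kappa_k^+(X)-\kappa_k^-(X)]}{\phi(h_K)}.$$

**Remark 3.1.** The numbering follows Metmous et al. (2021). We do not need continuity of $H$ or $W$, or the product form of $W$. The bound $1$ on the kernels is only a normalization. Our (A5) is weaker than theirs, which requires, for some $\beta>0$ and $\eta>1$,

$$N^\beta h_H\to\infty,\qquad \frac{\log^2N}{N\phi(a_n)}\le d_n\le\frac{N\phi(a_n)}{\log N},\qquad\sum_nn^\beta d_n^{1-\eta}<\infty.\tag{1}$$

Indeed, (1) gives $n^{\beta/(\eta-1)}\le d_n\le N$ for large $n$.

**Remark 3.2.** The printed assumptions have to be interpreted in three places.

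1. They require $K$ to be continuous on $\mathbb R$ and to satisfy $C\mathbf 1_{(0,1)}\le K\le C'\mathbf 1_{(0,1)}$, which is impossible. We drop continuity and keep only the lower bound on $\mathbb EK_1(x)$ that these inequalities are meant to supply.

2. The Hölder conditions are printed on $S_{\mathcal F}\times S_{\mathbb R}$. The published proof applies them at the nearby points $X_i$, at $y-h_Hv$ and at the surrogate values, uniformly in $y$ and $n$. We state them there. Since $0\le F^x\le1$, it suffices to check (A2)(a) for $y'$ in a fixed neighbourhood of $S_{\mathbb R}$.

3. The bound on the mean of $W$ is taken at a fixed point $z$, as in their Lemma 4.1. A bound averaged over $z$ would not suffice. For instance, let $X$ be uniform on $[0,1]$, and let $\widetilde Y$ be independent of $X$, equal to $0$ with probability $1/2$ and uniform on $[1,2]$ otherwise. With the uniform kernel and $a_n=n^{-3/4}$, the averaged bound holds, but about half of the imputed values are $0/0$.

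## 4. Results

### 4.1. The uniform almost complete rate

Put $\Delta_n=\sup_{x\in S_{\mathcal F}}\sup_{y\in S_{\mathbb R}}|\widehat F^x(y)-F^x(y)|$. The rate stated by Metmous et al. (2021) is

$$R_n=h_K^{A_1}+h_H^{A_2}+a_n^{A_1}+\sqrt{\frac{\log d_n}{n\phi(a_n)}}+\sqrt{\frac{\log N}{N\phi(h_K)}}.$$

**Theorem 4.1.** *Under (A1)–(A6),*

$$\Delta_n=O_{\rm a.co.}\big(R_n+C_0a_n^{A_2}+\delta_n\big).$$

*In particular, $\Delta_n=O_{\rm a.co.}(R_n)$ whenever*

$$C_0a_n^{A_2}+\delta_n=O(R_n).\tag{2}$$

**Proof.** For a constant $M\ge1$, let

$$t=M\Bigg(\sqrt{\frac{\log d_n}{n\phi(a_n)}}+\sqrt{\frac{\log N}{N\phi(h_K)}}\Bigg).$$

For large $n$ we have $t\ge n^{-1/2}$. Since $\Delta_n\le1$, we need only consider those $n$ for which $t\le1$ and $\delta_n\le c/2$.

Cover $S_{\mathbb R}$ by $O(t^{-1/A_2})$ nonempty compact subsets $J$ of diameter at most $t^{1/A_2}$. This gives $O(d_nn^{1/(2A_2)})$ cells $S_k\times J$. By Lemma 4.3 below, the error on a given cell is at most a constant times $R_n+C_0a_n^{A_2}+\delta_n$, except with probability at most

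$$2N^{-cM^2/4}+2n^{1/2}d_n^{-cM^2/4}.$$

By (A5) and $n\le N$, both $n$ and the number of cells are bounded by a fixed power of $N$, and also by a fixed power of $d_n$. For $M$ large, the sum of these probabilities over all cells is therefore $O(n^{-2})$. ∎

#### Auxiliary results

Throughout, $0<t\le1$. With the constants of (A2)(b) and (A6), set

$$\omega=Ca_n^{A_1}+C_0a_n^{A_2},\qquad \pi=\exp\{-cn\phi(a_n)t^2/4\}.$$

The first lemma is a form of Bernstein's inequality.

**Lemma 4.1.** *If $\zeta_1,\dots,\zeta_m$ are independent, $|\zeta_i|\le1$ and $\mathbb E\zeta_i^2\le\mu$, then*

$$\mathbb P\Big(\sum_i(\zeta_i-\mathbb E\zeta_i)\ge m\mu t\Big)\le e^{-m\mu t^2/4}.$$

**Proof.** Let $\lambda=t/2$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\mathbb Ee^{\lambda\zeta_i}\le\exp(\lambda\mathbb E\zeta_i+\lambda^2\mu)$. Markov's inequality bounds the probability by $\exp(m\lambda^2\mu-\lambda m\mu t)=e^{-m\mu t^2/4}$. ∎

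**Lemma 4.2.** *Assume (A2)(b) and (A6). For $y\in S_{\mathbb R}$ and $j\notin V$, almost surely on $\{X_j\in U\}$,*

$$\mathbb P\big(\widehat u_y(Z_j)\ge u_y(Z_j)+\omega+t\ \big|\ Z_j\big)\le\pi.$$

**Proof.** As $Z_j$ is independent of the validation sample, we may fix $Z_j=z$. Let $\theta=u_y(z)+\omega+t$. If $\theta>1$, the event is empty. Otherwise put

$$\zeta_i=W_i(z)\big(H_i(y)-\theta\big)\quad(i\in V),\qquad \mu=\mathbb EW_1(z)\ge c\phi(a_n).$$

Then $|\zeta_i|\le W_i(z)\le1$, so $\mathbb E\zeta_i^2\le\mu$. By (A2)(b),

$$\mathbb E\zeta_i=\mathbb E\big[W_i(z)(u_y(Z_i)-\theta)\big]\le-t\mu.$$

The event $\widehat u_y(z)\ge\theta$ implies $\sum_{i\in V}\zeta_i\ge0$, even when all the weights vanish. Apply Lemma 4.1. ∎

**Lemma 4.3.** *Assume (A1)–(A3), (A6) and $\delta_n\le c/2$. Let $J\subset S_{\mathbb R}$ be nonempty and compact, with diameter at most $t^{1/A_2}$. For each $k$, outside an event of probability at most $2\exp\{-cN\phi(h_K)t^2/4\}+2\pi/t$,*

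$$\sup_{(x,y)\in S_k\times J}|\widehat F^x(y)-F^x(y)|\le C'\big(h_K^{A_1}+h_H^{A_2}+\omega+\delta_n+t\big),$$

*where $C'$ does not depend on $n$, $t$, $k$ or $J$.*

**Proof.** We first bound $\widehat F^x(y)-F^x(y)$ from above. Put $\bar y=\max J$, $K_i^\pm=\kappa_k^\pm(X_i)$, $\mu=\mathbb EK_1^+$ and $\nu=\mathbb EK_1^-$. Then $\mu\ge c\phi(h_K)$ and $\mu-\nu\le\delta_n\phi(h_K)\le\mu/2$, so $\nu\ge\mu/2$. Define

$$\theta=\frac{\mathbb E[K_1^+H_1(\bar y)]+2t\mu}{\nu}\ \le\ \frac{\mathbb E[K_1^-H_1(\bar y)]}{\nu}+\frac{2\delta_n}{c}+4t.$$

*The level $\theta$ is not much larger than the target.* Let $(x,y)\in S_k\times J$. The weight $K_1^-$ vanishes unless $X_1\in B(x,h_K)$, and

$$\mathbb E[H_1(\bar y)\mid X_1]=\int F^{X_1}(\bar y-h_Hv)\,dH(v).$$

Hence (A2)(a), (A3) and $|\bar y-y|^{A_2}\le t$ give, for a constant $C''$,

$$\theta\le F^x(y)+C''\big(h_K^{A_1}+h_H^{A_2}+\delta_n+t\big).\tag{3}$$

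*The estimator stays below $\theta+\omega+t$ on the whole cell.* This is trivial if $\theta>1$, so suppose $\theta\le1$. Let $G_i=H_i(\bar y)$ for $i\in V$ and $G_i=u_{\bar y}(Z_i)$ for $i\notin V$. Put

$$\zeta_i=K_i^+G_i-\theta K_i^-,\qquad I_i=\mathbf 1\{\widehat G_i(\bar y)\ge G_i+\omega+t\}.$$

For $y\in J$, monotonicity gives $\widehat G_i(y)\le\widehat G_i(\bar y)\le G_i+\omega+t+I_i$. Therefore, for all $(x,y)\in S_k\times J$,

$$\sum_{i=1}^NK_i(x)\big(\widehat G_i(y)-\theta-\omega-t\big)\ \le\ \sum_{i=1}^N\zeta_i+\sum_{i=1}^NK_i^+I_i.\tag{4}$$

The right-hand side does not depend on $(x,y)$.

The $\zeta_i$ are independent and $|\zeta_i|\le K_i^+\le1$, so $\mathbb E\zeta_i^2\le\mu$. Conditioning on $Z_i$ when $i\notin V$ shows that $\mathbb E[K_i^+G_i]=\mathbb E[K_1^+H_1(\bar y)]$ for every $i$. Thus $\mathbb E\zeta_i=-2t\mu$, and Lemma 4.1 gives

$$\mathbb P\Big(\sum_i\zeta_i\ge-N\mu t\Big)\le\exp\{-cN\phi(h_K)t^2/4\}.$$

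Next, $I_i=0$ for $i\in V$, and $\mathbb E[K_i^+I_i]\le\pi\mu$ for $i\notin V$ by Lemma 4.2. Markov's inequality gives

$$\mathbb P\Big(\sum_iK_i^+I_i\ge N\mu t\Big)\le\pi/t.$$

Outside these two events, the left-hand side of (4) is strictly negative throughout the cell. This forces $\sum_iK_i(x)>0$ and $\widehat F^x(y)<\theta+\omega+t$. Together with (3), it proves the upper bound.

For the lower bound, replace $H_i$, $u_y$, $\widehat u_y$, $\widehat G_i$, $\widehat F^x$ and $F^x$ by their complements to $1$. This reverses the monotonicity in $y$ and preserves every other property used here and in Lemma 4.2. The same argument applies with $\bar y=\min J$. ∎

The proof of Theorem 4.1 is now complete.

#### Conditions giving the published rate

Metmous et al. (2021) use condition (2) without stating it. In part (3) of the proof of their Lemma 4.1, a surrogate increment of size $a_n$ is treated as being of size $h_H$. In their Lemma 4.3, the oscillation term $E_1$ is taken to be negligible. The next result gives sufficient conditions. Condition (b2) is of the kind imposed by Ferraty et al. (2010) for complete data.

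**Proposition 4.1.** *Under (A1)–(A6), condition (2) holds, for a suitable choice of $C_0$, $S_k$ and $\kappa_k^\pm$, if one condition from each of the following groups is satisfied.*

*First group:*

- *(a1) $A_1\le A_2$;*
- *(a2) $a_n=O(h_H)$;*
- *(a3) $Y$ and $\widetilde Y$ are conditionally independent given $X$.*

*Second group:*

- *(b1) $S_{\mathcal F}$ is finite;*
- *(b2) $K$ is Lipschitz on $[0,1]$, and $\phi$ is Lipschitz near $0$ with $\phi(0+)=0$;*
- *(b3) $K$ is Lipschitz on $[0,\infty)$, $\phi(2h_K)=O(\phi(h_K))$ and $\phi(h_K)\log N=O(Nh_K^2)$.*

**Proof.** Under (a1) or (a2), $a_n^{A_2}=O(R_n)$. Under (a3), $u_y(x,s)$ does not depend on $s$, so we may take $C_0=0$. Under (b1), singletons $S_k$ give $\delta_n=0$ for large $n$.

For (b2) and (b3), write $h=h_K$, $r=r_n$ and $v_n=(\log N/(N\phi(h)))^{1/2}$, which tends to $0$. Under (b2), $r/h=O(r/\phi(h))=O(v_n^2)$. Under (b3), $r/h=O(v_n)$ and $K(1)=0$. In both cases $r<h$ eventually.

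Choose $x_k\in S_k$, let $D=d(x_k,\cdot)$, and let $L$ be the Lipschitz constant of $K$. For $x\in S_k$,

$$|K(d(x,\cdot)/h)-K(D/h)|\le g:=L\frac rh\mathbf 1\{D\le h+r\}+K(1)\mathbf 1\{h-r<D\le h+r\}.$$

Take $\kappa_k^\pm=K(D/h)\pm g$, truncated to $[0,1]$ and set to zero outside $U$. Then

$$\delta_n\le2L\,\frac rh\,\frac{\phi(h+r)}{\phi(h)}+2K(1)\,\frac{\phi(h+r)-\phi(h-r)}{\phi(h)}=O(v_n).\qquad∎$$

### 4.2. The rate for the conditional quantile

Fix $x\in S_{\mathcal F}$ and $\gamma\in(0,1)$, and let $\widehat q_\gamma=\inf\{y:\widehat F^x(y)\ge\gamma\}$.

**Corollary 4.1.** *Assume (A1)–(A6) and $R_n^*:=R_n+C_0a_n^{A_2}+\delta_n\to0$. Suppose that $F^x(q_\gamma)=\gamma$ at an interior point $q_\gamma$ of $S_{\mathbb R}$, and that $F^x$ has a derivative $f>0$ there. Then $\widehat q_\gamma-q_\gamma=O_{\rm a.co.}(R_n^*)$.*

**Proof.** Let $\varepsilon=MR_n^*$, with $M$ such that $\sum_n\mathbb P(\Delta_n>\varepsilon)<\infty$. For large $n$, the points $y_\pm=q_\gamma\pm3\varepsilon/f$ lie in $S_{\mathbb R}$, with $F^x(y_-)\le\gamma-2\varepsilon$ and $F^x(y_+)\ge\gamma+2\varepsilon$. If $\Delta_n\le\varepsilon$, then $\widehat F^x(y_-)<\gamma<\widehat F^x(y_+)$. Monotonicity gives $y_-\le\widehat q_\gamma\le y_+$. ∎

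## 5. Counterexamples

In both examples, $S_{\mathbb R}=[0,1]$, $K=\mathbf 1_{[0,1]}$, $W=\mathbf 1_{[0,1]\times[-1,1]}$, and $H$ is the uniform distribution function on $[-1,1]$. The response $Y$ is uniform on $[0,1]$ and independent of $X$. Both examples satisfy (A1)–(A6), as well as the printed condition (1) with $\beta=2$ and $\eta$ large.

**Example 5.1 (the term $C_0a_n^{A_2}$ is needed).** Let $X$ be uniform on $\mathcal F=[0,1]$, and let $S_{\mathcal F}=\{0\}$. Then $\phi(h)=h$ for $h\le1$, and $\delta_n=0$. Let $\sigma$ be a fair random sign independent of $X$. Put $\widetilde Y=X$ if $\sigma=1$ and $\widetilde Y=-1-2X$ if $\sigma=-1$, and let

$$\mathbb P(Y\le y\mid X,\widetilde Y)=y+\sigma\sqrt X\,y(1-y),\qquad0\le y\le1.$$

Since $\sigma\sqrt X$ is a $1/2$-Hölder function of $\widetilde Y$, (A2) holds with $A_1=1$ and $A_2=1/2$. Choose

$$N=n^2,\qquad d_n=n,\qquad h_K=h_H=n^{-1/2},\qquad a_n=n^{-1/4}.$$

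Then $R_n=O(n^{-1/4})$.

Consider $j\notin V$ with $X_j=x\le h_K$. For large $n$, its window consists of the validation points with the same sign and with $X_i\in[0,x+a_n]$ if $\sigma_j=1$, or $X_i\in[0,x+a_n/2]$ if $\sigma_j=-1$. The window has probability between $a_n/4$ and $a_n$, which verifies (A6). It is empty with probability at most $e^{-na_n/4}$.

The mean of the square root over $[0,b]$ is $\frac23\sqrt b$. Hence, uniformly in $x\le h_K$,

$$\mathbb E[\widehat u_{1/2}(Z_j)\mid X_j=x]=\frac12+\frac{\sqrt{x+a_n}-\sqrt{x+a_n/2}}{12}+O(h_H)=\frac12+(c_0+o(1))\,n^{-1/8},$$

where $c_0=(1-2^{-1/2})/12$.

Now $\widehat F^0(1/2)$ is the average of the $\widehat G_i(1/2)$ over the indices with $X_i\le h_K$. By exchangeability, the expected share of $V$ among these indices is at most $1/n$. The probability that none of them lies outside $V$ is exponentially small. It follows that

$$\mathbb E\widehat F^0(1/2)-\tfrac12\sim c_0n^{-1/8}.$$

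Since $\Delta_n\le1$, for every $M$ we get $\mathbb P(\Delta_n>MR_n)\ge(c_0+o(1))n^{-1/8}$. This is not summable.

**Example 5.2 (the term $\delta_n$ is needed).** For a prime $p\equiv1\pmod4$, the Paley graph joins two elements of $\mathbb Z/p\mathbb Z$ when their difference is a nonzero square. It is regular of degree $(p-1)/2$.

We use the following theorem of Blass et al. (1981) and Bollobás and Thomason (1981). Given $\ell$, every sufficiently large Paley graph has this property: for disjoint vertex sets $A,A'$ with $|A\cup A'|\le\ell$, some vertex outside $A\cup A'$ is adjacent to all of $A$ and to none of $A'$.

Let $p_1=5$, $Q_m=p_1\cdots p_m$ and $n_m=Q_{m-1}^4$, where for $m\ge2$ the prime $p_m\ge2n_m$ is chosen to have this property with $\ell=n_m$. Put $\rho_m=1/(2n_{m+1})$. Let $X$ have independent uniform coordinates in

$$\mathcal F=S_{\mathcal F}=\prod_m\mathbb Z/p_m\mathbb Z.$$

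If $x$ and $x'$ first differ at coordinate $m$, set $d(x,x')=\rho_m$ when those coordinates are adjacent, and $d(x,x')=2\rho_m$ otherwise. As $2\rho_{m+1}\le\rho_m$, every triangle either has two equal longest sides or has all its sides in some $[\rho_m,2\rho_m]$. So $d$ is a metric. It is translation invariant, which gives (A1).

Take $\widetilde Y=0$, $N=n$, $A_1=A_2=1$ and $C_0=0$. For $n_m\le n<n_{m+1}$, choose

$$h_K=a_n=3\rho_m/2,\qquad h_H=1/n,\qquad d_n=\lceil n^{1/4}\rceil.$$

Then $\phi(h_K)\ge1/(2Q_{m-1})\ge n^{-1/4}/2$. Fixing the first $m-1$ coordinates divides $\mathcal F$ into $Q_{m-1}\le d_n$ sets of diameter less than $1/n$. Thus the assumptions hold and $R_n\to0$.

Let $n=n_m$. With probability at least $1/2$, the $m$th coordinate of $X_1$ differs from those of $X_2,\dots,X_n$. In that case some vertex is adjacent to the first of these coordinates, and is neither equal nor adjacent to any of the others. Substitute this vertex for the $m$th coordinate of $X_1$, and call the resulting point $x$.

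The ball $B(x,h_K)$ contains $X_1$ and no other observation, so $\widehat F^x=H_1$. Evaluating at $y=1/2\pm h_H$ gives $\Delta_n\ge1/2-1/n$. The estimator is therefore not even uniformly consistent in probability. Since $d/h_K$ takes no value in $(2/3,4/3)$, the example works equally well with the continuous Epanechnikov kernel.

## 6. Conclusion

Under (A1)–(A6), the uniform error of the surrogate-data estimator is controlled on each cell by the single inequality (4). The resulting rate is that of Metmous et al. (2021) plus the terms $C_0a_n^{A_2}$ and $\delta_n$. These terms are negligible under the conditions of Proposition 4.1 and cannot be removed in general.

The proof uses $\phi(a_n)$ only as a lower bound for $\mathbb EW_1(z)$. Any other such bound $\psi_n\in(0,1]$ may replace it in (A6) and in the rate. This matters for a surrogate with a conditional density, where the natural bound is of order $a_n\phi(a_n)$.
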